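# On the computational complexity of inf-convolution-based practical stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inf-convolution-based sample-and-hold control turns a nonsmooth control Lyapunov function (CLF) into a stabilizer, at the price of a global nonconvex minimization in every sample. This paper studies how much computation is unavoidable. The answer depends on the *slack* $\sigma$ of the CLF, the relative amount by which its fastest possible decay exceeds the certified one. For a locally Lipschitz system in $\mathbb R^n$ with a compact input set and a locally Lipschitz CLF $V$, we replace the minimization by a stopped Metropolis walk. The controller calls two inexact routines, one evaluating $V$ and one minimizing the Hamiltonian over the inputs. For any $\gamma\in(0,1/2]$, it practically stabilizes the system under small noise and disturbance, and reaches the target with running cost at most $V(x_0)/(1-\gamma)$. The expected number of calls is at most $e^{16n\sigma/\gamma}$ times a polynomial in $n$, $1/\gamma$ and a conditioning constant of the data. A locally Lipschitz, proper, positive definite optimal value function has $\sigma=0$, so polynomially many calls suffice for it. Conversely, for $0<\sigma\le\gamma$, every randomized controller that accesses the system and the CLF by point evaluations needs $\Omega(e^{cn\sigma/\gamma})$ operations in the worst case. Deterministic controllers need $\Omega(e^{cn})$ even when $\sigma=0$. A case study shows that the task is NP-hard for explicit piecewise polynomial CLFs of slack at most two.

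## I. Introduction

Continuous static feedback cannot stabilize every controllable nonlinear system [4]. Discontinuous feedback, applied in the sample-and-hold (SH) mode, practically stabilizes every asymptotically controllable one [6]. The construction starts from a control Lyapunov function (CLF), which in general is nonsmooth. In each sample, one computes a minimizer in the inf-convolution (InfC) of the CLF and chooses an input that moves the state toward it. Measurement noise and disturbances are tolerated if they are small enough [21]. Related methods, such as Dini aiming, also optimize the CLF online [17]. For a semiconcave CLF a single gradient suffices, but the standard passage from a Lipschitz CLF to a semiconcave one is itself an inf-convolution [18].

Minimizers cannot be computed exactly. Osinenko, Beckenbach and Streif [16] analyzed InfC control with approximate minimizers, and Schmidt, Osinenko and Streif [20] added measurement noise and disturbances. Both works take an approximate *global* minimizer of a nonconvex function on $\mathbb R^n$ as given. Finding one by exhaustive search takes exponentially many evaluations in $n$. These results therefore leave open whether a nonsmooth CLF yields a controller that can be computed efficiently.

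*The aim of this paper is to determine how many evaluations of a nonsmooth CLF are needed to stabilize a system with it.*

The answer is governed by the slack $\sigma$ of the CLF and by the accepted relative loss $\gamma\le1/2$ of performance. For locally Lipschitz data, Theorem 1 gives a randomized InfC controller whose expected number of inexact evaluations is $e^{16n\sigma/\gamma}$ times a polynomial. It needs neither global minimizers nor the uniformity assumption on Dini derivatives made in [16], [20]. Theorem 2 shows that, for $\sigma\le\gamma$, no controller using point evaluations improves the exponent by more than a constant factor. Theorem 3 shows that randomization is necessary. To our knowledge, no polynomial bound was known even when the CLF is an optimal value function that is merely Lipschitz.

The closest earlier results come from optimization. Annealing minimizes functions that are within $O(1/n)$ of a convex one [3], and related lower bounds are given in [19]. Zhang, Liang and Charikar [22] bound hitting times of Langevin dynamics by means of a smooth descent field with controlled divergence. We follow their strategy, and our contribution is to obtain a substitute for that field from the CLF inequalities alone. Kornowski, Padmanabhan and Shamir [12] hide the descent of a Lipschitz function in a narrow cone, with a large constant ratio between the Lipschitz constant and the guaranteed slope. Theorem 2 requires this ratio to tend to one. Exponential deterministic lower bounds for Goldstein stationarity were proved in [11], [7]. The choice of a direction that is poorly correlated with all differences of query points, which we use in Theorem 3, appears in [11].

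Section II introduces the setting and two lemmas. Section III states the theorems with proof sketches, and Section IV contains the case study. Complete proofs are in the appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathcal B_R(x)$ is the closed ball of radius $R$ around $x$, and $\mathcal B_R=\mathcal B_R(0)$. The convex hull is $\operatorname{co}$, the Euclidean distance is $\operatorname{dist}$, and $\operatorname{osc}=\sup-\inf$. We write $[t]_0^1=\min\{1,\max\{0,t\}\}$. The letters $c,C$ denote positive absolute constants.

## II. Preliminaries

### A. System description and assumptions

Consider the SH system

$$\dot x=f(x,u_k)+q(t),\qquad t\in[k\delta,(k+1)\delta),\quad u_k\in\mathbb U. \tag{1}$$

Here $\mathbb U$ is compact and $q$ is measurable with $\|q\|\le\bar q$. The controller receives measurements $\hat x_k$ with $\|\hat x_k-x_k\|\le\bar e$, where $x_k=x(k\delta)$. A running cost $w(x,u)\ge0$, positive for $x\ne0$, is given. Both $f$ and $w$ are continuous, and locally Lipschitz in $x$ uniformly in $u$.

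Let $V:\mathbb R^n\to\mathbb R$ be locally Lipschitz, proper and positive definite. With the lower Dini derivative $\mathcal D_vV(x)=\liminf_{t\downarrow0}(V(x+tv)-V(x))/t$, define for $x\neq0$

$$\mathbb F(x)=\operatorname{co}\Big\{\frac{f(x,u)}{w(x,u)}:u\in\mathbb U\Big\},\qquad \operatorname{dec}(x)=-\min_{v\in\mathbb F(x)}\mathcal D_vV(x). \tag{2}$$

**Definition 1 (CLF and slack).** The function $V$ is a *CLF* if $\operatorname{dec}(x)\ge1$ for all $x\ne0$. Its *slack* on a set is the supremum of $\operatorname{dec}(x)-1$ over that set.

If $w$ does not depend on $u$, this is the decay condition of [6], [20]. Slack at most $\sigma$ then means that the fastest decay rate of $V$ lies between $w$ and $(1+\sigma)w$. Two-sided inequalities of this kind are familiar from relaxed dynamic programming [14].

Fix a starting radius $R$ and a target radius $r<R$. Choose $0<a\le b$ such that $\{V\le5a\}\subseteq\mathcal B_r$ and $V\le b$ on $\mathcal B_R$. Put $\Omega=\{a\le V\le b+6a\}$ and $\mathbb X=\{V\le b+6a\}+\mathcal B_1$.

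**Assumption 1 (Conditioning).** A number $K\ge\max\{2,b,1/a\}$ is known such that, for all $u\in\mathbb U$:

- on $\mathbb X$, the maps $V$, $f(\cdot,u)$, $w(\cdot,u)$ are $K$-Lipschitz and $\|f\|\le K$;
- on $\Omega$, we have $w\ge1/K$, and $f/w$ is bounded by $K$ and $K$-Lipschitz in $x$.

Such a $K$ always exists. The slack on $\Omega$ is at most $K^2$.

Fix $\gamma\in(0,1/2]$ and set

$$H(x,\zeta,u)=\langle\zeta,f(x,u)\rangle+(1-\gamma/2)\,w(x,u). \tag{3}$$

**Assumption 2 (Inexact computation).** Two routines are available.

1. The first evaluates a fixed Borel function $\tilde V:\mathbb R^n\to\mathbb R$ with $|\tilde V-V|\le\varepsilon$ on $\mathbb X$.
2. Given $x$ and $\zeta$, the second returns an input $u$ that minimizes $H(x,\zeta,\cdot)$ over $\mathbb U$ up to $\eta$, together with the value $H(x,\zeta,u)$.

Moreover, for each $x$, a $d$-dimensional linear subspace $E(x)\supseteq f(x,\mathbb U)$ is known.

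One may always take $d=n$. For a control-affine system, the number of inputs plus one suffices. The function $\tilde V$ need not be continuous or a CLF. The second routine is the input selection step of standard InfC control.

### B. Controller description

For a measurement $\hat x$ and a parameter $\alpha>0$, let

$$\tilde\Phi(z)=\tilde V(z)+\frac{\|z-\hat x\|^2}{2\alpha^2},\qquad\zeta(z)=\frac{\hat x-z}{\alpha^2}. \tag{4}$$

Standard InfC control minimizes $\tilde\Phi$ globally. The stability proof needs less. It suffices that $\tilde\Phi(z)$ is not much larger than at the point used in the previous sample, and that some input satisfies $H(\hat x,\zeta(z),u)\le\eta$. Both conditions can be checked online. The stored point plays the role of the guide in [13].

We look for such a point with the *Metropolis walk* of step $s$ and inverse temperature $\beta$. From $z$, it draws $z'$ uniformly from the $d$-dimensional ball of radius $s$ around $z$, and moves there with probability

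$$\tfrac12\min\big\{1,e^{-\beta(\tilde\Phi(z')-\tilde\Phi(z))}\big\}. \tag{5}$$

A descent direction at every point does not make this walk fast, because all descent paths may pass through one narrow neck. The analysis therefore uses a second inf-convolution, which is never computed. For a nonempty compact convex $\mathbb F\subset\mathbb R^d$ and $W:\mathbb R^d\to\mathbb R$, put

$$W_h(y)=\min_{v\in\mathbb F}W(y+hv). \tag{6}$$

Call $\Theta:A\to\mathbb R^d$ a *piecewise homothety of ratio $\varkappa$* if $A$ has a finite Borel partition on each part of which $\Theta y-\varkappa y$ is constant. The first lemma says that one can descend on $W_h$ with little loss of volume.

**Lemma 1.** *Let $W$ be $K$-Lipschitz, let $A\subset\mathbb R^d$ be bounded and Borel, and let $0<t<h$ and $\nu>0$. There is an injective piecewise homothety $\Theta:A\to\mathbb R^d$ of ratio $1-t/h$ such that, for all $y\in A$,*

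$$\Theta y-y\in t\mathbb F+\mathcal B_\nu,\qquad W_{h-t}(\Theta y)\le W_h(y)+2K\nu .$$

The underlying non-crossing argument is classical in the theory of parallel sets [10] and in optimal transport [15]. The second lemma converts such a map into an exit time bound. It is a nonsmooth counterpart of the vector field criterion in [22].

**Lemma 2.** *Let $A\subset\mathbb R^d$ be bounded and Borel, and let $\tilde\Phi:\mathbb R^d\to\mathbb R$ be Borel. On $A+\mathcal B_s$, let $\Psi$ be $1/(\beta s)$-Lipschitz with $\beta\operatorname{osc}(\tilde\Phi-\Psi)\le\omega$. Suppose that an injective piecewise homothety $\Theta$ of ratio $\varkappa>0$ and a number $\xi\in(0,1]$ satisfy*

$$\|\Theta y-y\|\le\frac s{2d},\qquad e^{\beta(\Psi(\Theta y)-\Psi(y))}\le\varkappa^de^{-2\xi}\qquad(y\in A).$$

*If the walk (5) starts from a density bounded by $De^{-\beta\tilde\Phi}$, then*

$$\Pr(z_0,\dots,z_i\in A)\le\Big(D\int_Ae^{-\beta\tilde\Phi}\Big)^{1/2}e^{-\lambda i},\qquad\lambda=\frac{\xi^2e^{-\omega}}{400}.$$

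## III. Complexity of robust practical stabilization

### A. Upper bound

Choose the controller parameters

$$\rho=\frac{\gamma}{160dK^2},\quad\alpha^2=\frac\rho K,\quad\delta=\frac{\gamma\rho}{72K^4},\quad\Delta=\frac{\gamma\delta}{12K},\quad\beta=\Delta^{-3},\quad s=\frac1{6K\beta}, \tag{7}$$

and require the tolerances

$$\varepsilon\le\frac1\beta,\qquad\eta\le\frac\gamma{16K},\qquad\bar q\le\frac{\gamma}{48K^2},\qquad\bar e\le\frac{\Delta}{10K}. \tag{8}$$

These tolerances are inverse polynomial in $d$, $K$ and $1/\gamma$. The controller does not need to know the slack.

**Theorem 1.** *Let $V$ be a CLF with slack $\sigma$ on $\Omega$, and let Assumptions 1 and 2 and (7), (8) hold. Apply Algorithm 1 below to (1) with $x_0\in\mathcal B_R$.*

1. *Almost surely, every search terminates, the trajectory is bounded, and there is a sampling instant $T\le2K^2$ such that*
$$x(t)\in\mathcal B_r\ \ \text{for all }t\ge T,\qquad\int_0^Tw(x,u)\,dt\le\frac{V(x_0)}{1-\gamma}. \tag{9}$$
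2. *In every sample, conditionally on the past, the expected number of calls to the two routines is at most*
$$C\,d^5K^{25}\gamma^{-11}\,e^{16d\sigma/\gamma}. \tag{10}$$

*Proof (sketch).* Near $\hat x$, freeze the velocity set and consider $V_h$ as in (6). It decreases at almost unit rate along the map of Lemma 1. Where the test $H\le\eta$ can fail, the quadratic term in (4) grows at rate at most about $1-\gamma/2$. A step of length $t$ thus gains a factor $e^{\beta\gamma t/4}$ in Gibbs weight and loses a factor $(1-t/h)^d$ in volume. The gain prevails for $h=16d/(\beta\gamma)$. Up to a constant, $V$ and $V_h$ differ by about $\sigma h$, which produces the factor $e^{\beta\sigma h}$ in (10). Finally, the InfC objective at the stored point is a Lyapunov function for the closed loop. ∎

> **Algorithm 1** (InfC control with a stopped walk)
>
> *Memory:* a point $y$, initially $\hat x_0$. *At $t=k\delta$:*
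>
> 1. Measure $\hat x=\hat x_k$ and form (4).
> 2. If $\tilde V(\hat x)\le3a$, set $y:=\hat x$, apply any input and end the sample.
> 3. If $\tilde\Phi(\hat x)<\tilde\Phi(y)$, set $y:=\hat x$.
> 4. Start a *trial*: draw $z$ uniformly from $y+(E(\hat x)\cap\mathcal B_s)$.
> 5. If $\tilde\Phi(z)>\tilde\Phi(y)+\Delta$, go to 4.
> 6. Obtain $u$ for $(\hat x,\zeta(z))$. If $H(\hat x,\zeta(z),u)\le\eta$, set $y:=z$, apply $u$ and end the sample.
> 7. Update $z$ by one step (5) within $y+E(\hat x)$, and go to 5.

**Corollary 1.** *Let $V(x)$ be the infimum of $\int w\,dt$ over undisturbed trajectories from $x$ that reach or converge to the origin. Suppose that $V$ is locally Lipschitz, proper and positive definite. Then $V$ is a CLF with slack zero. Under the hypotheses of Theorem 1, Algorithm 1 reaches the target with at most $1/(1-\gamma)$ times the cost $V(x_0)$. The expected number of calls up to time $T$ is polynomial in $d$, $K$ and $1/\gamma$.*

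*Proof.* Near $x\ne0$, use the accumulated cost as time, so that the dynamics become $f/w$. The set reachable in a short time $\tau$ is within Hausdorff distance $O(\tau^2)$ of $x+\tau\mathbb F(x)$. Dynamic programming gives $\min_{v\in\mathbb F(x)}V(x+\tau v)=V(x)-\tau+O(\tau^2)$. Hence $\mathcal D_vV(x)\ge-1$ for all $v\in\mathbb F(x)$, with equality at any limit point of the minimizers. There are at most $2K^2/\delta$ samples before $T$. ∎

**Remark 1.** Randomness affects the number of calls, but not the guarantee (9). As in [20], computing time is not modeled as a delay. We have not optimized the polynomial factors, and (7) is not meant as a tuning rule.

### B. Lower bounds

We now allow arbitrary controllers. A controller knows $\mathbb U$ and $x_0$, observes the undisturbed state exactly, and has unlimited memory and computing power. Its input is piecewise constant. An *operation* is one of the following:

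- choosing an input value, including the first one;
- querying any point $x\in\mathbb R^n$, which returns $V(x)$ and the whole map $f(x,\cdot)$ exactly.

The controller has no other access to $f$ and $V$. We take $w\equiv1$, $r=1$ and $R=\|x_0\|$.

**Theorem 2.** *Let $n\ge2$ and $0<\sigma\le\gamma\le1/2$. There is a finite family of control-affine systems on $\mathbb R^n$, with a common convex $\mathbb U$ and a common $x_0$, with the following properties.*

1. *Each system has a CLF with slack at most $\sigma$ on $\mathbb R^n\setminus\{0\}$, and Assumption 1 holds with $K\le C/\sigma$.*
2. *For every randomized controller and every $Q\ge1$, there is a member on which the probability of reaching $\mathcal B_1$ by time $V(x_0)/(1-\gamma)$, using at most $Q$ operations, is at most $CQe^{-cn\sigma/\gamma}$.*

*For $\gamma=1/2$, the bound holds without the time limit.*

**Theorem 3.** *For every $n\ge2$ there are a compact convex $\mathbb U$ and a point $x_0\in\mathbb R^n$ with the following property. For every deterministic controller, there is a control-affine system with a CLF of slack zero on $\mathbb R^n\setminus\{0\}$ and with $K\le C$, on which the controller does not reach $\mathcal B_1$ within $e^{cn}/C$ operations.*

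**Remark 2.** Fix $\gamma$ and consider the instances with $K=O(n)$ and slack at most $\sigma_n$. By Theorems 1 and 2, polynomially many expected operations suffice for all of them exactly when $\sigma_n=O(n^{-1}\log n)$. This is a worst-case statement over input sets. Special input sets, or additional structure such as semiconcavity, may allow more slack.

Both proofs use a norm in which every vector is almost additive with most members of an exponentially large family.

**Lemma 3.** *There is $c_1>0$ with the following property. Let $L\ge2$, $M=\lceil3000L^2\rceil$, $c_1m\ge M$ and $N=\lfloor Me^{c_1m/M-1}\rfloor$. Then $\mathbb R^m$ has a norm with $\|\cdot\|\le|\cdot|_*\le L\|\cdot\|$, and vectors $v_1,\dots,v_N$ with $\|v_j\|=|v_j|_*=1$, such that:*

*(a) for every subspace of dimension at most two, all but at most $M$ of the $v_j$ have distance at least $3/4$ from it;*

*(b) for every $y\in\mathbb R^m$, all but at most $M$ of the $v_j$ satisfy*

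$$|y+tv_j|_*\ge\max\Big\{\frac{|y|_*+t}{1+2/L^2},\ \frac{|y|_*}2+t\Big\}\qquad\text{for all }t\ge0. \tag{11}$$

The hard systems have a state $x=(y,z)\in\mathbb R^m\times\mathbb R$ with $m=n-1$. For large $|z|$, the input acts on $z$ only where a *gate* $g(y)$ is open. Define

$$\chi_0=[2-|z|]_0^1,\qquad\chi_1=[|z|-12]_0^1,\qquad\chi_2=[14-|z|]_0^1,$$

$$\chi(t)=\tfrac19\int_0^t\big[\min\{\tau-2,\,12-\tau\}\big]_0^1\,d\tau .$$

Thus $\chi=0$ on $[0,2]$, $\chi=1$ on $[12,\infty)$ and $0\le\chi'\le1/9$.

**Lemma 4.** *Let $|\cdot|_*$ be any norm on $\mathbb R^m$, and let $\mu\in\{1/2,1\}$, $\vartheta\in(0,1]$ and $\Lambda\ge1$. Let $\varphi:\mathbb R^m\to[-4,4]$ and $g:\mathbb R^m\to[0,1]$ be Lipschitz. Suppose that $G=\mu|\cdot|_*+\varphi$ is $\Lambda$-Lipschitz for $|\cdot|_*$, and that*

$$g(y)<1\quad\Longrightarrow\quad\mathcal D_vG(y)\le-1\ \text{ for some $v$ with }|v|_*\le1. \tag{12}$$

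*Put $\ell=(1-\vartheta)\chi_1$ and $\mathbb U=\{(u,u_0):|u|_*+|u_0|\le1\}$. Then the system*

$$\dot y=\Big(\frac{\chi_0}\mu+\vartheta\chi_1\Big)u,\qquad\dot z=-\ell\operatorname{sgn}z+\frac{(1-\ell)\max\{g(y),\chi_2\}}{1+\chi'(|z|)\varphi(y)}\,u_0 \tag{13}$$

*has, for $w\equiv1$, the CLF*

$$V(y,z)=|z|+\mu|y|_*+\chi(|z|)\varphi(y), \tag{14}$$

*with slack at most $\vartheta(\Lambda-1)$ on $\mathbb R^n\setminus\{0\}$. If, in addition, $\|\cdot\|\le|\cdot|_*\le L\|\cdot\|$, $\Lambda\le2$ and $g$ is $2$-Lipschitz for $|\cdot|_*$, then Assumption 1 holds for $r=1<R$ with $K\le CLR$.*

*Proof of Theorems 2 and 3 (sketch).* For Theorem 2, the gate sits at an unknown $v_j$, and a valley of $G$ leads to it from the origin. By (11), each query sees at most $M$ of the $N$ possible valleys. For Theorem 3, all queries are answered as if $\varphi=g=0$. Afterwards, a gate is placed at unit distance from each query point, in a direction consistent with all answers. ∎

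## IV. Case study: A piecewise polynomial CLF

Theorem 2 concerns access by evaluation. Knowing the formulas does not remove the difficulty.

Take a Boolean formula in conjunctive normal form with $m$ variables. Represent the $i$-th variable by $y_i$ and its negation by $-y_i$. Let $S(y)$ be the minimum, over the clauses, of the largest literal in the clause. Then $S$ is positively homogeneous, and $S(y)>0$ implies that the signs of $y$ satisfy the formula. Zero coordinates are given the sign $+1$.

In Lemma 4, take the maximum norm and set

$$\mu=\vartheta=1,\qquad g=[S]_0^1,\qquad\varphi=-2g,\qquad\Lambda=3 .$$

If the formula is satisfiable, then (12) holds:

- If $y\ne0$ and $S(y)\le0$, move toward the origin. Then $g$ stays zero and $|y|_*$ decreases at unit rate.
- If $y=0$, move along a satisfying sign vector. Then $G=t-2t$ after a short time $t$.
- If $0<S(y)<1$, move along the sign vector of $y$. Then $S$ and $|y|_*$ both grow at unit rate.

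Hence (14) is a piecewise polynomial CLF with slack at most $2$, and $K=O(\sqrt m)$. The descriptions of (13) and (14) have size polynomial in that of the formula.

**Proposition 1.** *Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm achieves the following for every system and CLF of this family: with probability at least $1/2$, it outputs a piecewise constant input, with rational values and switching times, that steers $x_0=(0,28)$ to $\mathcal B_1$.*

*Proof.* Until $S(y)$ becomes positive, $z$ is constant and $\dot y=u$. So the polygonal path $\int_0^tu$ of a successful input passes through a satisfying sign pattern. Each edge carries at most $2m+1$ sign patterns. Checking them all decides satisfiability with one-sided error. ∎

## V. Conclusion

For locally Lipschitz data and $\sigma\le\gamma\le1/2$, the worst-case number of evaluations needed to stabilize a system from a CLF is $e^{\Theta(n\sigma/\gamma)}$, up to polynomial factors. A randomized form of InfC control attains this bound under computational uncertainty, measurement noise and disturbance. For CLF design, this means that a tight decay estimate has computational value: an approximation of a Lipschitz optimal value function can be used with polynomial effort, whereas a general Lipschitz CLF cannot. It remains open whether constant slack is tractable for special input sets such as the Euclidean ball, and how far the polynomial factors can be reduced.

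## VI. Appendix

### A. Proof of Lemma 1

Let $\mathbb F'=\mathbb F+\mathcal B_{\nu/h}$, and let $Z$ be a finite $\nu$-net of $A+h\mathbb F$. Order $Z$ by increasing value of $W$, breaking ties once and for all. For $y\in A$, let $z(y)$ be the first point of $Z\cap(y+h\mathbb F')$. This set contains a point within $\nu$ of a minimizer of $W$ on $y+h\mathbb F$. Hence $W(z(y))\le W_h(y)+K\nu$.

Put $\Theta y=y+(t/h)(z(y)-y)$. This is a piecewise homothety of ratio $1-t/h$, and $\Theta y-y\in t\mathbb F'\subseteq t\mathbb F+\mathcal B_\nu$. By convexity of $\mathbb F'$,

$$z(y)\in\Theta y+(h-t)\mathbb F'\subseteq y+h\mathbb F'.$$

The membership gives $W_{h-t}(\Theta y)\le W(z(y))+K\nu$. Together with the inclusion, it shows that $z(y)$ is also the first point of $Z\cap(\Theta y+(h-t)\mathbb F')$. Thus $\Theta y$ determines $z(y)$, and therefore $y$. ∎

### B. Proof of Lemma 2

Let $\pi=e^{-\beta\Psi}dy$ on $A+\mathcal B_s$. Injectivity and a change of variables on each piece give, for Borel $\phi\ge0$,

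$$\int_A\phi(\Theta y)\,d\pi(y)\le e^{-2\xi}\varkappa^d\int_A\phi(\Theta y)e^{-\beta\Psi(\Theta y)}dy\le e^{-2\xi}\int\phi\,d\pi. \tag{15}$$

Let $\psi$ be Borel, square integrable and zero outside $A$. Let $\psi^\sharp(y)$ be the mean of $(\psi(y)-\psi(z))^2$ over $z\in\mathcal B_s(y)$, and put

$$\mathcal E(\psi)=\frac1{4\operatorname{vol}\mathcal B_s}\iint_{\|y-z\|\le s}(\psi(y)-\psi(z))^2\min\{e^{-\beta\Psi(y)},e^{-\beta\Psi(z)}\}\,dy\,dz .$$

Only pairs in $A+\mathcal B_s$ contribute, and for them $\beta|\Psi(y)-\Psi(z)|\le1$. Therefore $\int\psi^\sharp d\pi\le4e\,\mathcal E(\psi)$.

The ball of radius $s(1-\frac1{2d})$ around $y$ lies in both $\mathcal B_s(y)$ and $\mathcal B_s(\Theta y)$, and has at least half their volume. Averaging over an intermediate point in this ball gives

$$(\psi(y)-\psi(\Theta y))^2\le4\psi^\sharp(y)+4\psi^\sharp(\Theta y).$$

Apply (15) to $\psi^2$ and to $\psi^\sharp$. In the norm of $L^2(A,\pi)$,

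$$\|\psi\|\le\|\psi\circ\Theta\|+\|\psi-\psi\circ\Theta\|\le e^{-\xi}\|\psi\|+\sqrt{32e\,\mathcal E(\psi)} .$$

Since $1-e^{-\xi}\ge\xi/2$, we obtain $\mathcal E(\psi)\ge\xi^2\|\psi\|^2/400$. Replacing $\Psi$ by $\tilde\Phi$ on both sides costs at most a factor $e^{-\omega}$, as in [9].

After this replacement, $\mathcal E$ is the Dirichlet form of the walk. Its transition operator $\mathcal P$ is self-adjoint on $L^2(\tilde\pi)$, where $\tilde\pi=e^{-\beta\tilde\Phi}dy$. It is nonnegative because of the factor $1/2$ in (5). Hence $\mathcal P_A=1_A\mathcal P1_A$ has norm at most $1-\lambda$.

Let $p_0\le D$ be the density of $z_0$ with respect to $\tilde\pi$, so that $\int p_0^2\,d\tilde\pi\le D$. The probability in the lemma equals $\langle p_0,\mathcal P_A^i1_A\rangle_{\tilde\pi}$. The Cauchy–Schwarz inequality gives the claim. ∎

### C. Proof of Theorem 1

Parts 1–3 treat the search within one sample. Part 4 treats the closed loop.

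#### Part 1: Preliminaries

From (7) and (8), $1/\Delta=138240\,dK^7/\gamma^3>10^8d$, and

$$K\rho\le\frac a{320},\quad24K\rho\le1,\quad2\varepsilon\le\Delta\le\frac{K\rho}2,\quad s\le\rho,\quad\bar e\le K\delta\le\frac\rho6 .$$

In Parts 1–3, assume that after step 3

$$\mathcal B_{5\rho}(\hat x)\subseteq\Omega,\qquad\|y-\hat x\|\le4\rho,\qquad\tilde\Phi(y)\le\tilde\Phi(\hat x). \tag{16}$$

This is verified in Part 4.

Call $z$ *high* if $\tilde\Phi(z)>\tilde\Phi(y)+\Delta$. If $z\in\mathcal B_{4\rho}(\hat x)$ is not high, then

$$\frac K{2\rho}\|z-\hat x\|^2\le K\|z-\hat x\|+2\Delta,$$

which forces $\|z-\hat x\|\le3\rho$. This applies to $y$ in particular. Steps have length at most $s\le\rho$. So every trial stays in $\mathcal B_{4\rho}(\hat x)$, and the accepted point lies in $\mathcal B_{3\rho}(\hat x)$.

Identify $\mathbb S=y+E(\hat x)$ with $\mathbb R^d$. Put $\mathbb F=\mathbb F(\hat x)\subset E(\hat x)$ and

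$$A=\{z\in\mathbb S\cap\mathcal B_{3\rho}(\hat x):\ \langle\zeta(z),v\rangle>-1+\gamma/2\ \text{ for all }v\in\mathbb F\}.$$

If a trial visits a point $z\notin A$ that is not high, then $\min_uH(\hat x,\zeta(z),u)\le0$, and step 6 succeeds. Thus a trial ends no later than its first visit to the complement of $A$.

#### Part 2: Establishing the exit rate

Let $\iota=5K^2\rho=\gamma/(32d)$. For $z\in\mathcal B_{5\rho}(\hat x)$, the Hausdorff distance between $\mathbb F(z)$ and $\mathbb F$ is at most $5K\rho$. Since $\mathcal D_vV(z)$ is $K$-Lipschitz in $v$,

$$-1-\sigma-\iota\le\min_{v\in\mathbb F}\mathcal D_vV(z)\le-1+\iota. \tag{17}$$

Let $W$ be a $K$-Lipschitz extension to $\mathbb S$ of the restriction of $V$ to $\mathbb S\cap\mathcal B_{5\rho}(\hat x)$. For $z\in\mathbb S$ with $\|z-\hat x\|+K\tau\le5\rho$, we claim that

$$V(z)-(1+\sigma+\iota)\tau\le W_\tau(z)\le V(z)-(1-\iota)\tau. \tag{18}$$

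The left inequality follows by integrating (17) along segments. For the right one, fix $\theta<1-\iota$. The set of $\tau'\in[0,\tau]$ with $W_{\tau'}(z)\le V(z)-\theta\tau'$ is closed and contains $0$. Suppose that its maximum $\tau'$ is less than $\tau$. At a point attaining $W_{\tau'}(z)$, (17) provides a further short step $\tau''v$, with $v\in\mathbb F$, that lowers $V$ by at least $\theta\tau''$. Since $\tau'\mathbb F+\tau''\mathbb F=(\tau'+\tau'')\mathbb F$, this contradicts maximality. Letting $\theta\uparrow1-\iota$ proves (18).

Set

$$h=\frac{16d}{\beta\gamma},\qquad t=\frac{s}{4dK},\qquad\Psi(z)=W_h(z)+\frac{\|z-\hat x\|^2}{2\alpha^2}.$$

By (7), $Kh\le\rho$, $t/h\le1/2$ and $tK^2/(2\alpha^2)\le\gamma/32$. On $\mathbb S\cap\mathcal B_{4\rho}(\hat x)$, the function $\Psi$ has Lipschitz constant at most $5K\le1/(\beta s)$. On the same set, (18) gives

$$\beta\operatorname{osc}(\tilde\Phi-\Psi)\le\beta h(\sigma+2\iota)+2\beta\varepsilon\le\frac{16d\sigma}\gamma+3=:\omega,$$

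$$W_h(z)=\min_{v\in\mathbb F}W_t(z+(h-t)v)\le W_{h-t}(z)-(1-\iota)t .$$

Take $\Theta$ from Lemma 1. For $z\in A$, we have $\Theta z=z+tv+O(\nu)$ with $v\in\mathbb F$. The last inequality, applied at $\Theta z$, and the definition of $A$ yield

$$\begin{aligned}\Psi(\Theta z)-\Psi(z)&\le-(1-\iota)t-t\langle\zeta(z),v\rangle+\frac{t^2K^2}{2\alpha^2}+O(\nu)\\&\le-\Big(\frac\gamma2-\frac\gamma{32}-\frac\gamma{32}\Big)t+O(\nu),\end{aligned}$$

uniformly in $z$. For sufficiently small $\nu$, the right side is at most $-\gamma t/4$, and $\|\Theta z-z\|\le2Kt=s/(2d)$. Moreover, $(1-t/h)^d\ge e^{-2dt/h}=e^{-\beta\gamma t/8}$. Hence Lemma 2 applies with

$$\xi=\frac{\beta\gamma t}{16}=\frac{\gamma}{384dK^2},\qquad\lambda=\frac{\xi^2}{400}\,e^{-3-16d\sigma/\gamma}. \tag{19}$$

#### Part 3: Counting the calls

Let $z_0,z_1,\dots$ be the walk of one trial, continued without stopping. Let $\upsilon$ be the volume of a $d$-dimensional ball of radius $s$. On the starting ball,

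$$\tilde\Phi\le\tilde\Phi(y)+5Ks+2\varepsilon\le\tilde\Phi(y)+3/\beta .$$

So the density of $z_0$ is at most $De^{-\beta\tilde\Phi}$, with $D=e^{3+\beta\tilde\Phi(y)}/\upsilon$. The measure $e^{-\beta\tilde\Phi}dz$ is invariant, so the same bound holds for every $z_i$.

The volume of $\mathbb S\cap\mathcal B_{4\rho}(\hat x)$ is at most $(4\rho/s)^d\upsilon\le\beta^d\upsilon$. Consequently,

$$\Pr\big(z_i\in\mathcal B_{4\rho}(\hat x)\text{ and }z_i\text{ is high}\big)\le\beta^de^{3-\beta\Delta}. \tag{20}$$

On $A$, we have $\tilde\Phi(y)-\tilde\Phi(z)\le3K\rho+2\varepsilon\le1$. Thus $D\int_Ae^{-\beta\tilde\Phi}\le\beta^de^{3+\beta}\le e^{2\beta}$, and Lemma 2 gives

$$\Pr(z_0,\dots,z_i\in A)\le e^{\beta-\lambda i}. \tag{21}$$

For $i_0=\lceil(\beta+2)/\lambda\rceil$, the right side is below $1/4$, and $i_0+1\le2\beta/\lambda$.

Since $\sigma\le K^2$, (19) gives $\ln(1/\lambda)\le1/\Delta$. Also $(d+1)\ln\beta\le6d/\Delta$, whereas $\beta\Delta=\Delta^{-2}>10^8d/\Delta$. Therefore the sum of (20) over $i\le i_0$ is below $1/4$.

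Hence, whatever happened before it, a trial ends in step 6 with probability at least $1/2$. By (21), it visits step 5 at most

$$1+\sum_{i\ge0}\min\{1,e^{\beta-\lambda i}\}\le\frac{2\beta}\lambda$$

times in expectation. The whole search therefore terminates almost surely and makes $O(\beta/\lambda)$ expected calls. Substituting (7) and (19) gives (10).

#### Part 4: Decay along system trajectories

Call a sample *idle* if it ends in step 2, and *active* otherwise. Let $y_k$ be the memory after sample $k$, with $y_{-1}=\hat x_0$. Define

$$\Phi(x,y)=V(y)+\frac{\|y-x\|^2}{2\alpha^2},\qquad\Phi_k=\Phi(x_k,y_{k-1}).$$

For $x,y\in\mathbb X$, the Lipschitz bound gives

$$V(x)\le\Phi(x,y)+K\rho/2. \tag{22}$$

We show by induction that

$$\Phi_k\le b+4a,\qquad V(x_k)\le b+5a,\qquad\|y_{k-1}-\hat x_k\|\le4\rho. \tag{23}$$

This holds for $k=0$, because $\Phi_0\le V(x_0)+2K\bar e\le V(x_0)+a$.

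Assume (23). During sample $k$, the state stays in $\mathbb X$ and has speed at most $2K$. Hence

$$\|x(t)-\hat x_k\|\le3K\delta\le\rho/2 .$$

*Idle sample.* Here $y_k=\hat x_k$, and $\Phi(x(t),y_k)\le3a+\varepsilon+K\rho/8\le4a$ throughout the sample.

*Active sample.* Here $3a-\varepsilon\le V(\hat x_k)\le b+5a+K\bar e$. So (16) holds, and $x(t)\in\Omega$. Steps 3–7 increase $\tilde\Phi$ by at most $\Delta$. Replacing $\hat x_k$ by $x_k$ changes $\Phi(\cdot,y)$ by at most $5K\bar e$ when $\|y-\hat x_k\|\le4\rho$. Therefore

$$\Phi(x_k,y_k)\le\Phi_k+\Delta+2\varepsilon+10K\bar e\le\Phi_k+\frac{\gamma\delta}{4K}. \tag{24}$$

By Part 1, $\|\zeta(y_k)\|\le3K$. The test in step 6 then yields, for almost every $t$,

$$\begin{aligned}\frac d{dt}\Phi(x(t),y_k)&=\Big\langle\zeta(y_k)+\frac{x-\hat x_k}{\alpha^2},\ f(x,u_k)+q\Big\rangle\\&\le-\Big(1-\frac\gamma2\Big)w(x,u_k)+\eta+3K\bar q+3K\delta\Big(K+3K^2+\frac{2K^2}\rho\Big)\\&\le-\Big(1-\frac\gamma2\Big)w(x,u_k)+\frac\gamma{4K}.\end{aligned}$$

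Since $w\ge1/K$ on $\Omega$, this derivative is negative. Combining it with (24) gives

$$\Phi_{k+1}\le\Phi_k-(1-\gamma)\int_{k\delta}^{(k+1)\delta}w\,dt,\qquad\Phi(x(t),y_k)\le\Phi_k+3\Delta. \tag{25}$$

In both cases, $\|y_k-\hat x_{k+1}\|\le3\rho+\rho/2+\bar e\le4\rho$. Together with (22), this proves (23) for $k+1$ and shows that $V(x(t))\le b+5a$ at all times.

At the end of an active sample, (22) gives $\Phi_{k+1}\ge3a-\varepsilon-K\rho\ge a$. Summing (25) over an initial run of active samples shows that its cost is at most

$$\frac{\Phi_0-a}{1-\gamma}\le\frac{V(x_0)}{1-\gamma}.$$

Its duration is thus at most $2Kb\le2K^2$. Let $T$ be the start of the first idle sample. From then on, $\Phi(x(t),y_k)\le4a+3\Delta$. By (22), $V(x(t))\le5a$, so $x(t)\in\mathcal B_r$. This proves (9). ∎

### D. Proof of Lemma 3

We use the following form of the restricted isometry theorem for random sign vectors [2]. There is $c_1>0$ such that, if $N\ge M$ and $M\ln(eN/M)\le c_1m$, then there are unit vectors $v_1,\dots,v_N\in\mathbb R^m$ with

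$$\Big\|\sum_{j\in J}a_jv_j\Big\|^2\le\frac54\sum_{j\in J}a_j^2\qquad\text{whenever }|J|\le M .$$

It follows that $|\langle v_i,v_j\rangle|\le1/4$ for $i\ne j$. By duality,

$$\sum_{j\in J}\langle p,v_j\rangle^2\le\tfrac54\|p\|^2\qquad(p\in\mathbb R^m,\ |J|\le M). \tag{26}$$

Let $\Pi$ be an orthogonal projection of rank at most $6L^2$. Summing (26) over an orthonormal basis of its range gives $\sum_{j\in J}\|\Pi v_j\|^2\le7.5L^2\le M/400$. Hence

$$\|\Pi v_j\|\le1/20\quad\text{for all but at most $M$ indices }j. \tag{27}$$

This proves (a). Now define

$$|y|_*=\max_{p\in P}\langle p,y\rangle,\qquad P=\{p:\ \|p\|\le L,\ |\langle p,v_i\rangle|\le1\text{ for all }i\}.$$

This is a norm of Gluskin type [8]. Since $\mathcal B_1\subseteq P\subseteq\mathcal B_L$, it satisfies the stated bounds, and $|v_j|_*=1$.

For (b), we construct a dual certificate in the manner of [5]. Let $p\in P$ attain $|y|_*$, and let $I=\{i:|\langle p,v_i\rangle|>1/2\}$. By (26), $|I|\le5L^2$. Let $\Pi$ project onto the span of $p$, $y$ and the $v_i$ with $i\in I$. Its rank is at most $6L^2$.

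Take $j$ as in (27); then $j\notin I$. Put $v^\perp=v_j-\Pi v_j$. For $\mu\in\{1/2,1\}$, define

$$p_\mu=\mu p+\theta v^\perp,\qquad\theta=\frac{1-\mu\langle p,v_j\rangle}{\|v^\perp\|^2}\in(0,1.51).$$

Then

$$\langle p_\mu,v_j\rangle=1,\qquad\langle p_\mu,y\rangle=\mu|y|_*,\qquad\|p_\mu\|^2\le\mu^2L^2+3 .$$

For $i\in I$, we have $|\langle p_\mu,v_i\rangle|=\mu|\langle p,v_i\rangle|\le1$. For the remaining $i\ne j$,

$$|\langle p_\mu,v_i\rangle|\le\tfrac12+1.51\big(\tfrac14+\tfrac1{20}\big)<1 .$$

Since $L\ge2$, both $p_{1/2}$ and $p_1/(1+2/L^2)$ belong to $P$. Evaluating them at $y+tv_j$ gives (11). ∎

### E. Proof of Lemma 4

We have $|\chi'\varphi|\le4/9$ and $|\chi(|z|)\varphi|\le4|z|/9$. Hence the right side of (13) is bounded and Lipschitz in the state. Likewise, $V$ is Lipschitz and $V\ge(|z|+|y|_*)/2$. We compute $\operatorname{dec}$ in three zones.

*Case 1: $|z|\le2$.* To first order, $V=|z|+\mu|y|_*$, while $\dot y=\chi_0u/\mu$ and $\dot z=u_0$. No input gives a decay rate above $1$. The rate $1$ is attained by moving $z$ if $z\ne0$, and by moving $y$ otherwise.

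*Case 2: $2\le|z|\le12$.* Here $\dot y=0$ and $\dot V=u_0\operatorname{sgn}z$, so $\operatorname{dec}=1$.

*Case 3: $|z|\ge12$.* To first order, $V=|z|+G(y)$. Put $\varsigma(y)=-\min_{|v|_*\le1}\mathcal D_vG(y)\in[0,\Lambda]$. Then

$$\operatorname{dec}=\ell+\max\big\{\vartheta\chi_1\varsigma(y),\ (1-\ell)\max\{g(y),\chi_2\}\big\}\le1+\vartheta(\Lambda-1).$$

If $|z|\le13$, then $\chi_2=1$, so $\operatorname{dec}\ge1$. If $|z|\ge13$, then (12) gives $\operatorname{dec}\ge1-\vartheta+\vartheta\max\{\varsigma,g\}\ge1$.

Under the additional hypotheses, $\|f\|\le C$, the maps $f$ and $V$ are $CL$-Lipschitz, and $V\ge\|x\|/2$. One may therefore take $a=1/10$ and $b\le CLR$. ∎

### F. Proof of Theorem 2

Set

$$\mu=1,\qquad\vartheta=2\gamma,\qquad L^2=4\gamma/\sigma,\qquad\Lambda=1+2/L^2,\qquad x_0=(0,14/\gamma).$$

Then $\vartheta(\Lambda-1)=\sigma$ and $LR\le28/\sigma$. With $M$ from Lemma 3, we have $c_1m/M\ge cn\sigma/\gamma$. If $c_1m<M$, the probability bound is trivial for $C\ge e$, and the single system with the Euclidean norm, $\varphi=0$ and $g=1$ serves as the family.

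Otherwise, take the norm and vectors of Lemma 3. For $j=1,\dots,N$, define

$$G_j(y)=\min\Big\{|y|_*,\ \min_{0\le t\le1}\big(\Lambda|y-tv_j|_*-t\big)\Big\},\qquad g_j(y)=\big[1-2|y-v_j|_*\big]_0^1 .$$

The function $G_j$ is $\Lambda$-Lipschitz, $G_j(0)=0$, and $\varphi_j=G_j-|\cdot|_*$ takes values in $[-2,0]$.

To check (12), suppose first that the inner minimum attains $G_j(y)$, at some $t$.

- If $y\ne tv_j$, moving toward $tv_j$ lowers $G_j$ at rate $\Lambda$.
- If $y=tv_j$ with $t<1$, moving along $v_j$ lowers it at rate at least $1$.
- If $y=v_j$, then $g_j(y)=1$.

If the inner minimum does not attain $G_j(y)$, then $y\ne0$, and moving toward the origin works. Lemma 4 now gives the first assertion.

Fix the random choices of the controller. Run its first $Q$ operations on the *reference data*, obtained by putting $\varphi=g=0$ in (13) and (14). These data serve only for comparison. While $z\ge14$, the reference dynamics are $\dot y=\vartheta u$ and $\dot z=-(1-2\gamma)$.

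Consider a query at $(y,z)$. By (11) applied to $-y$, we have $\varphi_j(y)=0$ for all but at most $M$ indices. By Lemma 3(a), $g_j(y)=0$ for all but at most $M$ indices. Next, each input value moves $y$ along a line, which lies in a subspace of dimension at most two. So $g_j$ vanishes on that line for all but at most $M$ indices.

Hence, for all but at most $2MQ$ indices $j$, the answers and the trajectory of system $j$ coincide with the reference ones. This lasts until $z$ falls to $14$ or a further operation is made. The descent to $z=14$ takes the time

$$\frac{14(1-\gamma)}{\gamma(1-2\gamma)}\ge\frac{14}{\gamma(1-\gamma)}=\frac{V(x_0)}{1-\gamma},$$

and it never happens if $\gamma=1/2$.

Averaging over $j$ and the random choices, the success probability is at most $2MQ/N\le4e\,Qe^{-c_1m/M}$. Some member of the family satisfies this bound. ∎

### G. Proof of Theorem 3

Take $L=2$, $\mu=1/2$, $\vartheta=\Lambda=1$ and $x_0=(0,28)$. Then $M=12000$. It suffices to consider integers $Q$ with $1\le Q<\frac14e^{c_1m/(2M)}$. For these, Lemma 3 applies and $2MQ^2<N$.

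Run the first $Q$ operations of the controller on the reference data $\varphi=g=0$. The coordinate $z$ stays at $28$. Let $y_1,y_2,\dots$ be the $y$-components of the query points. Let $\Gamma$ be the union of these points and of the lines carrying the path of $y$. It consists of at most $Q$ points and lines.

For any $y$, each piece of $\Gamma-y$ lies in a subspace of dimension at most two. By Lemma 3(a), all but at most $MQ$ indices $j$ satisfy

$$\operatorname{dist}(y+tv_j,\Gamma)\ge3t/4\qquad\text{for all }t\ge0. \tag{28}$$

Since $2MQ^2<N$, some $v=v_j$ satisfies (28) at every $y_i$, and (11) at every difference $y_i-y_l$. Define

$$Z_0=\{y:\operatorname{dist}(y,\Gamma)\ge2\},\qquad Z=Z_0\cup\{y_i+v\}_i,\qquad g(y)=[1-2\operatorname{dist}(y,Z)]_0^1,$$

$$G(y)=\min\Big\{\min_i\Big(\frac{|y_i|_*}2-1+|y-y_i-v|_*\Big),\ \min_{y'\in Z_0}\Big(\frac{|y'|_*}2-1+|y-y'|_*\Big)\Big\}.$$

*The hypotheses of Lemma 4 hold.* The function $G$ is $1$-Lipschitz for $|\cdot|_*$. On $Z$, we have $g=1$. Outside $Z$, moving toward the point of $Z$ that attains the minimum lowers $G$ at unit rate. This gives (12).

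Put $\varphi=G-|\cdot|_*/2$. The triangle inequality gives $\varphi\ge-3/2$. For every $y$, (28) provides an index $j'$ with $y+3v_{j'}\in Z_0$, and hence $\varphi(y)\le7/2$. Lemma 4 thus yields a system with a CLF of slack zero and with $K\le C$.

*The data agree with the reference run.* The gate $g$ vanishes on $\Gamma$, because $\operatorname{dist}(\Gamma,Z)\ge3/4$. At a query point $y_l$, the term with $i=l$ equals $|y_l|_*/2$. By (11), every term of the first kind is at least

$$\frac{|y_i|_*}2+\frac{|y_i-y_l|_*}2\ge\frac{|y_l|_*}2 .$$

Every term of the second kind is at least

$$\frac{|y_l|_*}2-1+\frac{|y_l-y'|_*}2\ge\frac{|y_l|_*}2 .$$

Thus $\varphi(y_l)=g(y_l)=0$.

On this system, the controller receives the reference answers and produces the reference trajectory. The coordinate $z$ therefore remains at $28$ until more than $Q$ operations have been made. ∎
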